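# Exact and variational posteriors for random simple graphs with infinite-mean power law weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the large-graph limit of Bayesian inference for generalized random graphs whose weights follow a truncated power law of index $\alpha\in(0,1)$, a class that contains the BFRY model of Lee et al. (2017). The power law parameters satisfy a Bernstein–von Mises theorem, with the Fisher information of $n$ independent mixed Poisson counts. The sparsity parameter $\beta$, which sets the truncation level $n^\beta$, can be learned throughout the range $0<\beta<1/\alpha$. Its optimal rate has two phase transitions. At the second, $\beta=(1+\alpha)/(\alpha(2+\alpha))$, its posterior changes from Gaussian to exponential. Credible intervals have the correct frequentist coverage in every phase. Finally, mean field variational inference over the weights produces the same posterior for these parameters, up to a vanishing error in total variation. This holds even though a typical node has bounded degree, so that its weight cannot be estimated consistently.

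## 1. Introduction

Random graphs with power law degrees are fitted to a network in order to learn how heavy its degree distribution is and how sparse it is. In the model of Lee et al. (2017), each of the $n$ nodes carries a latent weight with tail index $\alpha\in(0,1)$, truncated at $n^\beta$. Those authors estimate $\alpha$ alongside a mean field approximation to the posterior of the weights. They report that similar approaches failed for $\beta$, select it by cross validation, and leave its inference as an open problem. To our knowledge, no limit theory is available for either parameter, under either the exact or the variational posterior.

The marginal likelihood is an $n$-dimensional integral, and the usual ways of simplifying it do not apply. Most nodes have bounded degree, so the latent variables cannot be treated as observed. The hubs have polynomially large degree and may link to one another with probability close to one, so the likelihood cannot be linearized. Moreover, the support of the weights moves with $\beta$.

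We solve this inference problem for a general class of smooth weight families with a power law tail. We find the limit of the likelihood ratio, the optimal rates, and the shape and coverage of the posterior. We then show that the optimal mean field bound leads to the same conclusions, including in the phases where the posterior is not Gaussian.

The proof uses a feature of infinite-mean weights. Information about the shape of the weight distribution comes from the nodes of small degree, and information about $\beta$ comes from a thin layer of nodes just below the truncation level. These two groups touch a vanishing fraction of the links. The remaining nodes form a core whose posterior is dependent but log-concave. Its contribution cancels from every likelihood ratio, so it never needs to be evaluated.

## 2. Bayesian models for power law simple graphs

Let $W_1,\dots,W_n$ be positive weights with sum $L$. In the *generalized random graph* of Britton et al. (2006), the adjacency variables $X_{ij}$, $i<j$, are conditionally independent Bernoulli variables with means $p_{ij}=W_iW_j/(L+W_iW_j)$. Write $y_i=\log W_i$, let $D_i$ be the degree of node $i$, and let $M$ be the number of links. The conditional log-likelihood is

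$$
\ell(y)=\sum_i D_iy_i-M\log L-\sum_{i<j}\log(1+W_iW_j/L). \tag{1}
$$

Let $g_\eta$ be a family of positive densities on $\mathbb R$, with distribution functions $G_\eta$, indexed by a compact convex set $\Theta\subset\mathbb R^d$. The log weights $Y_1,\dots,Y_n$ are i.i.d. with density

$$
g_\xi(t)=g_\eta(t)\mathbf 1\{t\le c\}/G_\eta(c),\qquad \xi=(\eta,c),\qquad C=e^c=n^\beta .
$$

We assume the following for some constant $K_0$, uniformly in $\eta$.

- **(G1)** The function $\log g_\eta(t)$ is $C^2$ in $(\eta,t)$. Its first two derivatives in $\eta$ are bounded by $K_0(1+|t|)^{K_0}$, and $g_\eta(t)\le K_0e^{-|t|/K_0}$.
- **(G2)** For $t\ge0$, we have $g_\eta(t)=ae^{-\alpha t}(1+O(e^{-t/K_0}))$, where $a=a(\eta)>0$ and $\alpha=\alpha(\eta)\in(0,1)$ are $C^1$. On this half-line, $\partial_t\log g_\eta$, $\partial_t^2\log g_\eta$ and $\partial_t\nabla_\eta\log g_\eta$ are bounded.
- **(G3)** The mixed Poisson laws $p_\eta(k)=\int e^{kt-e^t}g_\eta(t)\,dt/k!$ are distinct and have nonsingular Fisher information $\mathcal I(\eta)$.

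The pair $(\eta,\beta)$ ranges over a compact set $\Xi$ on which $0<\beta<1/\alpha(\eta)$, and it has a continuous prior density there. Only $X$ is observed. The marginal likelihood is

$$
\mathcal L(\xi)=\int e^{\ell(y)}\prod_i g_\xi(y_i)\,dy .
$$

## 3. The limiting posterior

Define

$$
h(t)=\int_0^1\frac{tx}{1+tx}\,x^{-\alpha-1}dx=t^\alpha\int_0^t\frac{x^{-\alpha}}{1+x}\,dx, \tag{2}
$$

$$
N=naC^{-\alpha},\qquad \bar d(t)=N\,h\big((1-\alpha)e^t/N\big),\qquad \Delta=\bar d'(c),\qquad \kappa=N/\sqrt\Delta .
$$

Up to small errors, $N$ is the intensity of log weights at the cutoff, $\bar d(t)$ is the mean degree of a node with log weight $t$, and $\Delta$ is the conditional variance of a degree at the cutoff. Thus $\kappa$ is about the number of nodes within one standard error of the cutoff.

The true parameter $\xi_0=(\eta_0,c_0)$ may depend on $n$, provided that $(\eta_0,c_0/\log n)$ converges to an interior point $(\eta_*,\beta_*)$ of $\Xi$ at which the prior density is positive. Put $\mathcal I=\mathcal I(\eta_*)$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\gamma=\int\phi^2/\Phi$. We consider three regimes, each with a rate $r$ and a random function $K$.

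- **Gaussian regime, $\kappa\to\infty$.** Here $r=N^{1/2}\Delta^{1/4}$ and $K(v)=\sqrt\gamma Zv-\gamma v^2/2$, with $Z$ standard normal.
- **Critical regime, $\kappa\to\kappa_*\in(0,\infty)$.** Here $r=N$ and
$$K(v)=\sum_\zeta\log\frac{\Phi(v/\kappa_*-\zeta)}{\Phi(-\zeta)}-v,$$
where $\zeta$ runs over a Poisson process with intensity $\kappa_*\Phi(-\zeta)\,d\zeta$.
- **Exponential regime, $\kappa\to0$.** Here $r=N$ and $e^{K(v)}=e^{-v}\mathbf 1\{v>-T\}$, with $T$ standard exponential.

The local parameters are $u=\sqrt n(\eta-\eta_0)$ and $v=r(c-c_0)$. Likelihoods are set to zero outside the parameter set.

**Theorem 3.1.** *In each regime there are a random vector $S_n$ and a random concave function $K_n$, determined by $X$ and $\xi_0$, such that the following hold under $\xi_0$.*

1. *In probability, both at each $(u,v)$ and in $L^1(du\,dv)$,*
$$
\frac{\mathcal L(\eta_0+u/\sqrt n,\;c_0+v/r)}{\mathcal L(\xi_0)}-\exp\Big\{u^\top S_n-\tfrac12u^\top\mathcal Iu+K_n(v)\Big\}\to0 .
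$$
2. *The finite-dimensional distributions of $(S_n,e^{K_n})$ converge to those of $(S,e^K)$, where $S\sim\mathcal N(0,\mathcal I)$ is independent of $K$.*

This determines what the graph reveals about its parameters.

**Theorem 3.2.** *In each regime the following hold.*

1. *The total variation distance between the posterior of $(u,v)$ and*
$$\mathcal N(\mathcal I^{-1}S_n,\mathcal I^{-1})\otimes \frac{e^{K_n(v)}\,dv}{\int e^{K_n}}$$
*tends to zero in probability.*
2. *The coordinatewise posterior median satisfies $\sqrt n(\tilde\eta-\eta_0)\Rightarrow\mathcal N(0,\mathcal I^{-1})$. This is the efficient limit, even when $\beta$ is known.*
3. *The posterior median of $c$ satisfies $r(\tilde c-c_0)=O_P(1)$, with the efficient limit $\mathcal N(0,1/\gamma)$ in the Gaussian regime. No estimator has error $o_P(1/r)$ under both $c_0$ and $c_0+1/r$.*
4. *Equal-tailed credible intervals for $\beta$, and for each coordinate of $\eta$, asymptotically have their nominal frequentist coverage.*

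The proofs are in the supplementary material.

### 3.1. Truncated BFRY weights

The model of Lee et al. (2017) has $\eta=\alpha$ and $g_\alpha(t)=\frac{\alpha}{\Gamma(1-\alpha)}e^{-\alpha t}(1-e^{-e^t})$. Conditions (G1) and (G2) are immediate. The mixed Poisson law is the limiting degree distribution that they computed:

$$
p_\alpha(k)=\frac{\alpha\,\Gamma(k-\alpha)}{k!\,\Gamma(1-\alpha)}(1-2^{\alpha-k}),\qquad \mathcal I(\alpha)=\sum_{k\ge0}\frac{(\partial_\alpha p_\alpha(k))^2}{p_\alpha(k)} .
$$

Condition (G3) holds because $p_\alpha(0)=2^\alpha-1$. The graph therefore carries asymptotically the same information about $\alpha$ as $n$ independent draws from $p_\alpha$.

### 3.2. Two transitions in learning the sparsity

For fixed $(\eta,\beta)$, formula (2) gives $N\asymp n^{1-\alpha\beta}$ and $\Delta\asymp\min\{n^\beta,n^{1-\alpha+\alpha^2\beta}\}$. The critical regime therefore occurs at

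$$
\beta_c=\frac{1+\alpha}{\alpha(2+\alpha)} .
$$

The optimal error in estimating $\beta$ has order $n^{-b}/\log n$, with $b$ as follows.

| Range of $\beta$ | Exponent $b$ | Posterior |
|---|---|---|
| $0<\beta\le\frac1{1+\alpha}$ | $\frac{1-\alpha\beta}2+\frac\beta4$ | Gaussian |
| $\frac1{1+\alpha}<\beta<\beta_c$ | $\frac{1-\alpha\beta}2+\frac{1-\alpha+\alpha^2\beta}4$ | Gaussian |
| $\beta=\beta_c$ | $\frac1{2+\alpha}$ | critical |
| $\beta_c<\beta<\frac1\alpha$ | $1-\alpha\beta$ | exponential |

At the first transition, the links between hubs begin to saturate. Beyond the second, the posterior of the cutoff is asymptotically what it would be if the weights were observed. For $\beta>1/\alpha$, the truncation is inactive with probability tending to one, so $\beta$ cannot be estimated. For the choice $C=n$ used in the simulations of Lee et al. (2017), the Gaussian regime is exactly $\alpha<(\sqrt5-1)/2$.

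## 4. Related work

Given the weights, (1) is a reparameterized $\beta$-model. Its theory mostly treats the weights as fixed parameters (Chatterjee et al., 2011; Chen et al., 2021). Lee et al. (2019) develop posterior simulation for a related model with random weights.

The closest posterior limit theorem is that of Naulet et al. (2021), for the Caron–Fox multigraph model. Its marginal likelihood reduces to a two-dimensional integral. They prove that the posterior is asymptotically normal, but leave open the normality of the score, and with it exact coverage. Gao and van der Vaart (2017) prove local asymptotic normality for preferential attachment, where the likelihood is explicit.

Bickel et al. (2013) show that variational estimators are asymptotically normal in blockmodels whose degrees grow faster than $\log n$, so that the labels can be recovered. Wang and Blei (2019) derive variational Bernstein–von Mises theorems from a local asymptotic normality assumption. Lee and Deb (2026) establish the efficiency of a variational empirical Bayes estimator in linear regression, below a threshold in the dimension.

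Three ideas in our proof have close precedents. The bound on the mean field error of the core is the argument of Lacker et al. (2022). Its curvature is bounded using odd paths, as in Diaconis and Stroock (1991). Normality of the score is deduced from contiguity, following Le Cam and Yang (2000). In addition, Amiri and Dachian (2021) found an analogous transition between regular and non-regular estimation for a directly observed Poisson process with a smoothed jump.

## 5. Variational inference

Define the optimal mean field bound by

$$
\log\underline{\mathcal L}(\xi)=\sup_{Q=Q_1\otimes\cdots\otimes Q_n}\Big\{\mathbb E_Q\ell-\mathrm{KL}(Q\,\|\,g_\xi^{\otimes n})\Big\}. \tag{3}
$$

The *variational posterior* is proportional to $\underline{\mathcal L}$ times the prior. It is the law of $\xi$ under the best approximation to the joint posterior in which the weights are independent given $\xi$.

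**Theorem 5.1.** *Theorems 3.1 and 3.2 hold for $\underline{\mathcal L}$ and the variational posterior, with the same $S_n$ and $K_n$. In particular, the total variation distance between the exact and variational posteriors of $(\eta,\beta)$ tends to zero in probability. Moreover, with probability tending to one,*

$$
0\le\log\mathcal L(\xi_0)-\log\underline{\mathcal L}(\xi_0)\le(\log n)^{O(1)} .
$$

It matters that $Q$ is optimized afresh for each $\beta$. For fixed $Q$, the objective in (3) equals $-\infty$ when $c$ cuts the support of $Q$, and it decreases in $c$ otherwise. An update of $c$ that holds $Q$ fixed can therefore never raise the cutoff.

## 6. Future work

Theorem 5.1 concerns the optimum over all product laws. It does not cover the rectified gamma family or the plug-in update for $\alpha$ used by Lee et al. (2017), and it gives no guarantee for a particular optimization routine. We also leave open the boundary $\alpha\beta=1$ and the latent factor models, in which the degrees are no longer sufficient.

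## References

- Amiri, A. and Dachian, S. (2021). On smooth change-point location estimation for Poisson processes. arXiv:2009.13968.
- Bakry, D. and Émery, M. (1985). Diffusions hypercontractives. *Séminaire de Probabilités XIX*.
- Bickel, P., Choi, D., Chang, X. and Zhang, H. (2013). Asymptotic normality of maximum likelihood and its variational approximation for stochastic blockmodels. *Ann. Statist.* 41.
- Bobkov, S. and Götze, F. (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.* 163.
- Boucheron, S., Lugosi, G. and Massart, P. (2003). Concentration inequalities using the entropy method. *Ann. Probab.* 31.
- Britton, T., Deijfen, M. and Martin-Löf, A. (2006). Generating simple random graphs with prescribed degree distribution. *J. Stat. Phys.* 124.
- Chatterjee, S., Diaconis, P. and Sly, A. (2011). Random graphs with a given degree sequence. *Ann. Appl. Probab.* 21.
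- Chen, M., Kato, K. and Leng, C. (2021). Analysis of networks via the sparse β-model. arXiv:1908.03152.
- Diaconis, P. and Stroock, D. (1991). Geometric bounds for eigenvalues of Markov chains. *Ann. Appl. Probab.* 1.
- Gao, F. and van der Vaart, A. (2017). On the asymptotic normality of estimating the affine preferential attachment network models with random initial degrees. arXiv:1603.02625.
- Gavinsky, D., Lovett, S., Saks, M. and Srinivasan, S. (2015). A tail bound for read-k families of functions. *Random Structures Algorithms* 47.
- Lacker, D., Mukherjee, S. and Yeung, L. C. (2022). Mean field approximations via log-concavity. arXiv:2206.01260.
- Le Cam, L. and Yang, G. L. (2000). *Asymptotics in Statistics*, 2nd ed. Springer.
- Lee, J., Heaukulani, C., Ghahramani, Z., James, L. F. and Choi, S. (2017). Bayesian inference on random simple graphs with power law degree distributions. *ICML*. arXiv:1702.08239.
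- Lee, J., James, L. F., Choi, S. and Caron, F. (2019). A Bayesian model for sparse graphs with flexible degree distribution and overlapping community structure. arXiv:1810.01778.
- Lee, S. and Deb, N. (2026). Parametric mean-field empirical Bayes in high-dimensional linear regression. arXiv:2601.16842.
- Naulet, Z., Rousseau, J. and Caron, F. (2021). Asymptotic analysis of statistical estimators related to multigraphex processes under misspecification. arXiv:2107.01120.
- Pitman, E. J. G. (1939). The estimation of the location and scale parameters of a continuous population of any given form. *Biometrika* 30.
- Wang, Y. and Blei, D. M. (2019). Frequentist consistency of variational Bayes. arXiv:1705.03439.

---

# Supplementary Material

## 7. Proofs

Throughout, $n$ is large. We write $\lesssim$ for an inequality up to a constant, and $\lessapprox$ for an inequality up to a fixed power of $\log n$. From (2),

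$$
\alpha\le(\log\bar d)'\le1,\qquad \bar d(t)\asymp\min\{e^t,N^{1-\alpha}e^{\alpha t}\},\qquad \bar d(t)\sim e^t\ \text{ if }e^t=o(N). \tag{4}
$$

Put $m=N\Delta\asymp n\min(C,N)^{1-\alpha}$. By compactness, each of $N$, $C$, $\Delta$, $n/N$ and $m/n$ exceeds a fixed positive power of $n$ on $\Xi$. Fix a sufficiently small $\delta>0$, so that in particular they all exceed $n^{20\delta}$.

We use three standard facts.

- **(S1)** We have $\mathbb E_Qf\le\mathrm{KL}(Q\|\nu)+\log\mathbb E_\nu e^f$, with equality when $dQ\propto e^fd\nu$.
- **(S2)** Suppose $\nu$ has density $e^{-V}$ on a convex set, with $\nabla^2V\succeq b^{-1}\mathrm{Id}$. Then $\mathrm{KL}(Q\|\nu)\le\frac b2\mathbb E_Q|\nabla\log(dQ/d\nu)|^2$ and $\mathbb E_\nu e^{f-\mathbb E_\nu f}\le\mathbb E_\nu e^{b|\nabla f|^2}$. In particular, Lipschitz functions are sub-Gaussian (Bakry and Émery, 1985; Bobkov and Götze, 1999).
- **(S3)** If $f$ is a function of independent variables and $f^{(i)}$ is its value after the $i$th is resampled, then $\mathbb Ee^{f-\mathbb Ef}\le\mathbb E\exp\{2\sum_i(f-f^{(i)})^2\}$ (Boucheron et al., 2003, Thm. 2).

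### 7.1. Localization

The first lemma describes a typical sample. Put $d_y(t)=\sum_je^tW_j/(L+e^tW_j)$.

**Lemma 7.1.** *Let $\mathcal E_\xi$ be the set of pairs $(y,X)$ with $\max_iy_i\le c$ that satisfy the following, with all quantities computed at $\xi$.*

- *(a) For all $t\le c+1$, the ratios $d_y(t)/\bar d(t)$, $d_y'(t)/\bar d'(t)$ and $(1-\alpha)L/(NC)$ are within $n^{-3\delta}$ of one.*
- *(b) For all $i$, $|D_i-\bar d(y_i)|\le n^{-2\delta}\bar d(y_i)+n^{3\delta}$.*
- *(c) For each interval $A\subset[\delta\log n,c]$ of length at least $n^{-2\delta}$, the number of $y_i$ in $A$ is within a factor two of $n\int_Ag_\eta$.*
- *(d) For all $k$, $|n^{-1}\#\{i:D_i=k\}-p_\eta(k)|\le n^{-3\delta}$.*

*Then $\mathbb P_\xi\{(Y,X)\notin\mathcal E_\xi\}\le\exp(-n^{\delta/2})$, uniformly on $\Xi$.*

*Proof.* Let $f(x)$ be $x/(1+x)$ or $x/(1+x)^2$, and fix $0<s\lesssim1/N$. Then

$$
n\mathbb Ef(sW)=(1+O(n^{-4\delta}))\,N\int_0^1f(sCx)x^{-\alpha-1}dx .
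$$

Indeed, weights below $\min(C,1/s)^{1/2}$ contribute a polynomially small share of either side, and above that level the relative error in (G2) is polynomially small.

This mean is at least a constant times $N\min(1,sC)$, while $f(sW)\le\min(1,sC)$. Chernoff's inequality gives relative accuracy $n^{-4\delta}$ for $\sum_jf(sW_j)$, and likewise for $L$. A polynomial grid makes this uniform in $s$, since $\log f(sw)$ is 1-Lipschitz in $\log s$ and $f(sw)=sw(1+O(1/n))$ for $s\le1/(nC)$. Taking $s=e^t/L$ proves (a).

The mean $\mathbb E[D_i\mid Y]$ is within one of $d_Y(Y_i)$, and $n^{-2\delta}x+n^{3\delta}\ge2\sqrt{xn^\delta}$. Bernstein's inequality therefore gives (b). Chernoff's inequality on cells of length about $n^{-3\delta}$ gives (c).

Under (a), $\max_jW_j/L\lesssim1/N$. By Le Cam's Poisson approximation, the conditional law of $D_i$ is within $O(W_i^2/N)$ of $\mathrm{Poisson}(W_i)$ in total variation. Given $Y$, each link affects two of the indicators $\mathbf 1\{D_i=k\}$. Their average thus deviates from its conditional mean by more than $t$ with probability at most $2e^{-nt^2}$ (Gavinsky et al., 2015). Weights above $\min(C,N^{1/4})$ have polynomially small probability under $g_\eta$. Hoeffding's inequality for the i.i.d. weights now gives (d). ∎

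From here on, $N$, $C$, $\Delta$, $m$, $\bar d$ and probabilities refer to $\xi_0$ unless another parameter is displayed. Call $X$ *good* if $(y^0,X)\in\mathcal E_{\xi_0}$ for some $y^0$. This has probability tending to one, and we work with good $X$ only.

Call node $i$ *light* if $D_i\le n^{5\delta}$, and *heavy* otherwise. For heavy $i$, put $\hat y_i=\bar d^{-1}(D_i)$. A heavy node is a *top* node if $\hat y_i>c_0-2n^{-\delta}$, and a *core* node otherwise. Let $J$ be the core and $I$ its complement. Define the box $B=\prod_iB_i$ by

$$
B_i=(-\infty,\log(2n^{5\delta})]\ \text{ for light }i,\qquad B_i=[\hat y_i-n^{-\delta},\hat y_i+n^{-\delta}]\ \text{ for heavy }i .
$$

Let $U=\{\xi:|\eta-\eta_0|\le n^{-\delta},\ |c-c_0|\le n^{-\delta}/4\}$. These objects depend only on $X$ and $\xi_0$. For $\xi\in U$, the cutoff $c$ can cut $B_i$ only when $i$ is a top node.

**Lemma 7.2.** *If $X$ is good and $(y,X)\in\mathcal E_\xi$, then $\xi\in U$, $y\in B$, and $|y_i-\hat y_i|\lesssim n^{-2\delta}$ for every heavy $i$.*

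*Proof.* By (G3) and compactness, $|\eta-\eta_0|\lesssim\sup_k|p_\eta(k)-p_{\eta_0}(k)|$, which is $O(n^{-3\delta})$ by (d). By (b) and (c), both $\bar d_\xi(c)$ and $\bar d_{\xi_0}(c_0)$ equal $(1+O(n^{-2\delta}))\max_iD_i$.

By (2), the derivative of $c\mapsto\log\bar d_{(\eta,c)}(c)$ is at least $-\alpha+\alpha(1+\alpha)=\alpha^2$. For fixed $t\lesssim\log n$, the derivatives of $\log\bar d_\xi(t)$ are $O(\log n)$ in $\eta$ and $O(1)$ in $c$. Hence $|c-c_0|\lesssim n^{-2\delta}$ and $\bar d_\xi=(1+O(n^{-2\delta}))\bar d$. The claims about $y$ follow from (b) and (4). ∎

For $\xi\in U$, define $\mathcal L^B(\xi)$ by restricting the integral to $B$, and $\underline{\mathcal L}^B(\xi)$ by restricting (3) to laws on $B$. Set both to zero for $\xi\notin U$.

If $Q$ is a product law, then so is $Q(\cdot\mid B)$. Splitting the objective in (3) over $B$ and its complement, and using concavity of the logarithm, gives

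$$
0\le\underline{\mathcal L}-\underline{\mathcal L}^B\le\mathcal L-\mathcal L^B . \tag{5}
$$

By Lemma 7.2, $(\mathcal L-\mathcal L^B)(\xi)$ is at most the $\mathbb P_\xi$-probability of producing the graph $X$ outside $\mathcal E_\xi$. Summing over good graphs gives

$$
\mathbb E\Big[\mathbf 1\{X\text{ good}\}\,\frac{(\mathcal L-\mathcal L^B)(\xi)}{\mathcal L(\xi_0)}\Big]\le\exp(-n^{\delta/2}). \tag{6}
$$

### 7.2. Curvature of the likelihood

We rescale the coordinates by

$$
z_i=\frac{W_i}{2n^{5\delta}}\in(0,1]\ \text{ (light)},\qquad z_i=\sqrt\Delta\,(y_i-c_0)\ \text{ (top)},\qquad z_i=\sqrt{D_i}\,y_i\ \text{ (core)},
$$

and write $\partial_i=\partial/\partial z_i$. The next lemma shows that the nodes of $I$ are weakly coupled and that the likelihood is concave on the core.

**Lemma 7.3.** *There are $\omega_i>0$, with $\sum_i\omega_i^2\lessapprox1$ and $\varepsilon:=\sum_{i\in I}\omega_i^2\lessapprox n^{-\delta}$, such that the following hold uniformly on $B$.*

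1. *For $i\ne j$, $|\partial_i\partial_j\ell|\le\omega_i\omega_j$.*
2. *For top $i$, $-\partial_i^2\ell=1+o(1)$. For light $i$, $\partial\ell/\partial y_i=D_i-(1+o(1))W_i$.*
3. *The Hessian of $-\ell$ in $z_J$ has smallest eigenvalue $\gtrapprox1$.*

By (G2), adding $\log g_{\eta_0}(y_i)$ for heavy $i$ changes these second derivatives by only $O(n^{-5\delta})$.

*Proof.* Put

$$
P_i=\frac{W_i}L,\quad \bar d_i=\bar d(y_i),\quad \sigma_{ij}=p_{ij}(1-p_{ij}),\quad \sigma_i=\sum_{j\ne i}\sigma_{ij},\quad \tilde M=M-\sum_{i<j}p_{ij}.
$$

Let $y^0$ witness that $X$ is good. On $B$, the heavy weights are within a factor $1+O(n^{-\delta})$ of their values at $y^0$. The light weights sum to at most $2n^{1+5\delta}$, and $m\lesssim NC$. Hence $L$ is also within a factor $1+O(n^{-\delta})$ of its value at $y^0$. We claim that

$$
p_{ij}\lesssim\bar d_i\bar d_j/m,\qquad P_i\lesssim\bar d_i/m\lesssim1/N,\qquad\sum_i\bar d_i\lessapprox m. \tag{7}
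$$

The second bound holds because $\bar d(t)e^{-t}$ decreases. If $W_i\le N$, the first follows from $p_{ij}\le W_iP_j$. If $W_i,W_j>N$, it follows from $p_{ij}\le(W_iW_j/L)^\alpha$ and (4). For the third, (c) and (4) show that each unit interval of log weights above $\delta\log n$ contributes $O(m)$, and the light nodes contribute $o(m)$.

Comparing with $y^0$ and using (a), (b) and (7), we obtain for heavy $i$

$$
\sum_{j\ne i}p_{ij}=(1+O(n^{-\delta}))D_i,\qquad \sigma_i=(1+O(n^{-\delta}))\bar d'(y_i).
$$

It follows that $|\tilde M|\lessapprox n^{-\delta}m$. For $x\in\mathbb R^n$, put $\bar x=\sum_iP_ix_i$. Differentiating (1) gives

$$
\frac{\partial\ell}{\partial y_i}=D_i-\sum_{j\ne i}p_{ij}-P_i\tilde M, \tag{8}
$$

$$
-x^\top\nabla_y^2\ell\,x=\sum_{i<j}\sigma_{ij}(x_i+x_j-\bar x)^2+\tilde M\Big(\sum_iP_ix_i^2-\bar x^2\Big). \tag{9}
$$

The $(i,j)$ off-diagonal entry in (9) is

$$
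\sigma_{ij}-P_i\sigma_j-P_j\sigma_i+P_iP_j\Big(\sum_{k<l}\sigma_{kl}-\tilde M\Big),
$$

whose absolute value is $\lessapprox\bar d_i\bar d_j/m$. Up to a power of $\log n$, we may thus take $\omega_i$ to be $n^{5\delta}/\sqrt m$ for light nodes, $N^{-1/2}$ for top nodes, and $\sqrt{D_i/m}$ for core nodes. There are $O(Nn^{-\delta})$ top nodes by (c), so part 1 and the bounds on $\omega$ follow.

The diagonal entry in (9) is $\sigma_i+o(\bar d_i)$. For light $i$, we have $\sum_{j\ne i}p_{ij}=(1+o(1))W_i$ and $P_i\tilde M=o(W_i)$. This proves part 2.

For part 3, let $\mathcal D(b)=\sum\sigma_{ij}(b_i+b_j)^2$, summed over pairs of heavy nodes. We first show that

$$
\sum_{i\text{ heavy}}D_ib_i^2\lessapprox\mathcal D(b). \tag{10}
$$

Let $k_*=\lfloor\max\{0,\log(C/N)\}\rfloor$. For $0\le k\le k_*$, the layer $\Lambda_k=\{i:c_0-k-1<y_i^0\le c_0-k\}$ consists of heavy nodes and has size $\asymp Ne^{\alpha k}$. Call layers $k$ and $l$ *linked* if $k+l\in\{k_*-1,k_*\}$. For distinct nodes $i\in\Lambda_k$ and $j\in\Lambda_l$ in linked layers,

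$$
\sigma_{ij}\asymp\min(1,C/N)\asymp m/(|\Lambda_k||\Lambda_l|).
$$

The average of $(b_i+b_j)^2$ over such pairs is therefore $\lesssim\mathcal D(b)/m$.

The links form a path $k_*,0,k_*-1,1,\dots$ through all the layers, which ends at a layer linked to itself. On that layer, average the identity

$$
2b_i=(b_i+b_j)+(b_i+b_l)-(b_j+b_l)
$$

in mean square over distinct triples. This bounds the mean square of $b$ there by $O(\mathcal D(b)/m)$. Minkowski's inequality along the path then bounds it by $O((\log n)^2\mathcal D(b)/m)$ on every layer.

Each heavy $i$ has a layer $\Lambda$ with $\sigma_{ij}\gtrsim D_i/|\Lambda|$ for all $j\in\Lambda\setminus\{i\}$. If $i\in\Lambda_k$, take a linked layer and use $D_i\asymp m/|\Lambda_k|$. Otherwise take $\Lambda_0$, on which $\sigma_{ij}\asymp W_i/N\asymp D_i/N$. Averaging $b_i^2\le2(b_i+b_j)^2+2b_j^2$ over this layer gives

$$
D_ib_i^2\lesssim\sum_{j\text{ heavy},\,j\ne i}\sigma_{ij}(b_i+b_j)^2+D_i(\log n)^2\mathcal D(b)/m .
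$$

Summing over $i$ and using (7) proves (10).

Now let $x$ be supported on $J$, and put $b_i=x_i-\bar x/2$ for heavy $i$. Then $|\bar x|\le2|\sum_{\rm heavy}P_ib_i|$, so $\bar x^2\lesssim\sum D_ib_i^2/m$. Hence $\sum D_ix_i^2\lessapprox\sum D_ib_i^2\lessapprox\mathcal D(b)$. The first term of (9) is at least $\mathcal D(b)$. The second has absolute value $\lessapprox n^{-\delta}\sum D_ix_i^2$. This proves part 3. ∎

### 7.3. Decoupling from the core

Let $q=\bigotimes_iq_i$ attain $\underline{\mathcal L}^B(\xi_0)$. It exists because $\ell-\sum_iD_iy_i$ is bounded and continuous on $B$, and relative entropy has weakly compact sublevel sets. Let $\ell_i(y_i)$ be the integral of $\ell$ against all factors other than $q_i$, and let $\ell_J(y_J)$ be its integral against $q_I$. Optimizing one factor at a time shows that $q_i\propto e^{\ell_i}g_{\xi_0}$ on $B_i$.

For $\xi\in U$, define probability densities on the corresponding factors of $B$ by

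$$
q_i^\xi\propto e^{\ell_i}g_\eta\ \text{ (light)},\qquad q_i^\xi\propto e^{\ell_i}g_{\eta_0}\mathbf 1\{y_i\le c\}\ \text{ (top)},\qquad \pi\propto e^{\ell_J}\prod_{j\in J}g_{\eta_0}(y_j).
$$

Put $\nu=q_I^\xi\otimes\pi$ and $\lambda_\eta=\log(g_\eta/g_{\eta_0})$. Let $R=R'+R''$, where

$$
R'=\ell-\ell_J-\sum_{i\in I}(\ell_i-\mathbb E_q\ell),\qquad R''=\sum_{i\text{ heavy}}\big(\lambda_\eta(y_i)-\mathbb E_q\lambda_\eta(y_i)\big).
$$

On $B$ we have the identity $e^\ell\prod_ig_\xi(y_i)\,dy=e^{A(\xi)+R}\,d\nu$, where, up to a term independent of $\xi$,

$$
A(\xi)=\sum_{\rm light}\log\int_{B_i}e^{\ell_i}g_\eta+\sum_{\rm heavy}\mathbb E_q\lambda_\eta(y_i)+\sum_{\rm top}\log\int_{B_i\cap(-\infty,c]}e^{\ell_i}g_{\eta_0}-n\log G_\eta(c). \tag{11}
$$

For $i\in I$, let $s_i$ be the $L^1$ Wasserstein distance between $q_i$ and $q_i^\xi$ in the coordinate $z_i$. Put $H=1+|u|^2+\sum_{i\in I}s_i^2$. The following lemma is the central estimate.

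**Lemma 7.4.** *There is $0\le\Gamma\lessapprox1$, independent of $\xi$, such that uniformly on $U$,*

$$
\log\mathcal L^B(\xi)=A(\xi)+O(n^{-\delta/5}H),\qquad\log\underline{\mathcal L}^B(\xi)=A(\xi)-\Gamma+O(n^{-\delta/5}H).
$$

*Proof.* **The core.** By Lemma 7.3, (S2) applies with $b\lessapprox1$ to both $\pi$ and $q_J$. It applies with $b=2$ to the product of the top factors of $\nu$.

For fixed $z_j$, the function $\partial_j\log(q_J/\pi)=\partial_j\ell_j-\partial_j\ell_J$ has mean zero under the other factors of $q_J$. Its $k$th partial derivative is at most $\omega_j\omega_k$ in absolute value. Its second moment is therefore $\lessapprox\omega_j^2$, and (S2) gives

$$
\mathrm{KL}(q_J\|\pi)\lessapprox1. \tag{12}
$$

Let $\Gamma$ be the infimum of $\mathrm{KL}(Q_J\|\pi)$ over product laws. Then $\Gamma\lessapprox1$. For every $\xi$, it is also the infimum of $\mathrm{KL}(Q\|\nu)$ over product laws.

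**First derivatives of the remainder.** Put $\mu=\sum_{i\in I}\omega_is_i\le\sqrt{\varepsilon H}$. Call $f$ *admissible* if $\mathbb E_qf=0$ and $|\partial_jf|\le\omega_j$ for all $j$. For such $f$,

$$
f-\mathbb E_\nu f\ \text{ is sub-Gaussian with constant }\lessapprox1,\qquad|\mathbb E_\nu f|\lessapprox1+\mu. \tag{13}
$$

The first claim follows from bounded differences in the light coordinates and (S2) in the others. For the second, replacing $q_I$ by $q_I^\xi$ moves the mean by at most $\mu$. Replacing $q_J$ by $\pi$ moves it by $\lessapprox1$, by (S1) and (12). The same bounds hold if only some of the $q_i$, $i\in I$, are replaced.

For $i\in I$ and a fixed value $t$ of $z_i$, the function

$$
f_{i,t}=\omega_i^{-1}\partial_iR'\big|_{z_i=t}=\omega_i^{-1}(\partial_i\ell-\partial_i\ell_i)\big|_{z_i=t}
$$

of the other coordinates is admissible, by Lemma 7.3 and the definition of $\ell_i$.

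**Exponential moments.** Let $|\theta|\le4n^{\delta/4}$. Write $R'=R_1+R_2+R_3$, where $R_2+R_3$ is the $\nu$-average of $R'$ over the light coordinates, and $R_3$ is its $\nu$-average over all of $I$.

Apply (S3) to $R_1$, conditionally on the heavy coordinates. Resampling a light $z_i$ changes $R'$ by at most $\omega_i$ times an average of $|f_{i,t}|$ over $t$. Apply (S2) to $R_2$, conditionally on the core. For top $i$, the derivative $\partial_iR_2$ is $\omega_i$ times an average of $f_{i,z_i}$. Under $\nu$, each $z_i$ with $i\in I$ is independent of the other coordinates. Jensen's inequality with weights $\omega_i^2/\varepsilon$ therefore gives, for $k=1,2$,

$$
\log\mathbb E_\nu e^{\theta R_k}\le\sup_{i,t}\log\mathbb E_\nu\exp(2\theta^2\varepsilon f_{i,t}^2)\lessapprox\theta^2\varepsilon(1+\mu)^2 .
$$

The last step uses (13) and $\theta^2\varepsilon\lessapprox n^{-\delta/2}$.

For each $z_J$, the $q_I$-average of $R'$ is zero. We compute $R_3$ by replacing $q_i$ with $q_i^\xi$ one at a time. Each replacement integrates an average of $\omega_if_{i,t}$ against a difference of distribution functions, whose $L^1$ norm is $s_i$. Hence $|\partial_jR_3|\le\mu\omega_j$ for $j\in J$, and $|\mathbb E_\pi R_3|\lessapprox\mu(1+\mu)$ by (13). By (S2),

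$$
\log\mathbb E_\nu e^{\theta R_3}\lessapprox|\theta|\mu(1+\mu)+\theta^2\mu^2 .
$$

By (G2), $|\partial_iR''|\lesssim|\eta-\eta_0|/\sqrt{D_i}$ for heavy $i$. The Euclidean norm of these bounds is $\lesssim n^{-2\delta}|u|$. Since $\mathbb E_qR''=0$, the argument for (13) gives

$$
\log\mathbb E_\nu e^{\theta R''}\lessapprox(|\theta|n^{-2\delta}+\theta^2n^{-4\delta})H .
$$

Combining the four bounds by Hölder's inequality, we obtain for $\theta=n^{\delta/4}$

$$
\theta^{-1}\log\mathbb E_\nu e^{\pm\theta R}\lessapprox n^{-\delta/2}H. \tag{14}
$$

**Conclusion.** By (S1) and (14), $|\mathbb E_QR|\le\theta^{-1}\mathrm{KL}(Q\|\nu)+n^{-\delta/3}H$ for every $Q$. The supremum of $\mathbb E_QR-\mathrm{KL}(Q\|\nu)$ over all laws is $\log\mathcal L^B-A$. Its supremum over product laws is $\log\underline{\mathcal L}^B-A$. The corresponding infima of $\mathrm{KL}(Q\|\nu)$ are $0$ and $\Gamma$, and the lemma follows. ∎

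### 7.4. The light nodes

These nodes supply the information about $\eta$.

**Lemma 7.5.** *Uniformly on $U$, we have $\sum_{\rm light}s_i^2\lessapprox|u|^2$, and the first two sums in (11) together have Hessian $-n(\mathcal I+o_P(1))$ in $\eta$.*

*Proof.* For light $i$, Lemma 7.3 gives $\ell_i'(t)=D_i-(1+o(1))e^t$. If $D_i\ge1$, then $\ell_i$ is within $O(1)$ of its supremum on an interval of length $1/D_i$ near $\log D_i$, where $g_\eta\gtrsim1/D_i$. If $D_i=0$, it is within $O(1)$ of its supremum on $[-1,0]$. Therefore $q_i^\xi\lesssim(1+D_i)^2g_\eta$, and (G1) gives

$$
\mathbb E_{q_i^\xi}(1+|y_i|)^{2K_0}\lesssim\log^{2K_0}(2+D_i). \tag{15}
$$

Differentiating $q_i^\xi$ in $\eta$ now bounds its total variation distance from $q_i$, and hence $s_i$, by $\lessapprox|\eta-\eta_0|$. This proves the first claim.

The Hessian of the $i$th light term is

$$
\mathbb E_{q_i^\xi}\nabla_\eta^2\log g_\eta+\mathrm{Cov}_{q_i^\xi}(\nabla_\eta\log g_\eta).
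$$

For each fixed $k$, dominated convergence shows that this tends to $\nabla^2\log p_{\eta_*}(k)$, uniformly over $\xi\in U$ and nodes of degree $k$. The degree frequencies converge by (d). Since $\mathbb E[D_i\mid Y]\le W_i$, a small positive moment of $D_i$ is bounded. By (15), large degrees therefore contribute negligibly to the average. The average Hessian thus tends to $\sum_kp_{\eta_*}(k)\nabla^2\log p_{\eta_*}(k)=-\mathcal I$.

By (c), the heavy nodes are a polynomially small fraction of all nodes. Each contributes $\lessapprox1$ to the Hessian. ∎

### 7.5. The top nodes

These nodes supply the information about $c$. For top $i$, regard $V_i=-\ell_i-\log g_{\eta_0}$ as a function of $z_i$. Extend it quadratically beyond $B_i$, so that $V_i''=1+o(1)$ uniformly on $\mathbb R$. Let $\zeta_i$ be its minimizer, let $F_i$ be the distribution function with density proportional to $e^{-V_i}$, and put $\chi_i=(\log F_i)'$.

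Write $\tau=\sqrt\Delta(c-c_0)=v\sqrt\Delta/r$ and $N'=ng_{\eta_0}(c_0)/G_{\eta_0}(c_0)\sim N$. Define

$$
K_n(v)=\sum_{\rm top}\log\frac{F_i(\tau)}{F_i(0)}-\frac{N'v}r,\qquad S_n'=K_n'(0),\qquad\Psi_n(v)=S_n'v-K_n(v).
$$

Each $F_i$ is log-concave, so $K_n$ is concave and $\Psi_n\ge0$. In terms of the true weights, put

$$
z_i^*=\sqrt\Delta(Y_i-c_0),\qquad Z_i=(D_i-\mathbb E[D_i\mid Y])/\sqrt\Delta .
$$

**Lemma 7.6.** *With probability tending to one, the following hold uniformly over top nodes and $\xi\in U$.*

1. *We have $\zeta_i=z_i^*+Z_i+o(1)(1+|Z_i|)$.*
2. *Up to a term independent of $\xi$, the third sum in (11) is $\sum_{\rm top}\log F_i(\tau)+o(1)$.*
3. *We have $\sum_{\rm top}s_i^2\lesssim1+\Psi_n(v)$.*

*Proof.* First take $\xi=\xi_0$. Then $H=1$ and $\mathbb E_\nu R=0$. Hence $\mathbb E_\nu e^R\ge1$, while $\mathbb E_\nu e^{2R}\le2$ by (14). Given $X$ and $Y\in B$, the law of $Y$ is proportional to $e^R\nu$. By Cauchy–Schwarz, (13) and a union bound, $\max_{\rm top}|\partial_iR(Y)|\lessapprox N^{-1/2}$ with probability tending to one.

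By (8),

$$
-V_i'(z_i^*)=Z_i-P_i\tilde M/\sqrt\Delta-\partial_iR(Y)+O(\Delta^{-1/2}).
$$

Given weights satisfying (a) and (c), $\tilde M$ is centered with variance $\lessapprox m$. Since $P_i\lesssim1/N$, the second term is uniformly $o_P(1)$. As $V_i''=1+o(1)$, part 1 follows.

By Bernstein's inequality, $\max_{\rm top}|Z_i|\le\log n$ with probability tending to one. Apply Lemma 7.2 to $Y$ and work in the coordinate $z_i$. The lower endpoint of $B_i$ lies at least $\sqrt\Delta n^{-\delta}/2$ below $\min(\zeta_i,\tau)$, and its upper endpoint lies at least that far above $\zeta_i$. Consider the law $F_i$ conditioned on $(-\infty,\tau]$. Gaussian tail bounds show that its mass and first absolute moment outside $B_i$ are at most $e^{-n^\delta}$. This proves part 2. It also lets us ignore $B_i$ when bounding $s_i$, at a cost of $O(n^{-2})$.

Let $z^\tau$ have this conditioned law. Integration by parts gives $\chi_i(\tau)=-\mathbb EV_i'(z^\tau)$. Both $z^\tau$ and $\tau-z^\tau$ are stochastically increasing in $\tau$, the latter because $F_i$ is log-concave. For $\tau>\tau'$, the Wasserstein distance $w=\mathbb Ez^\tau-\mathbb Ez^{\tau'}$ is thus at most $\tau-\tau'$. The monotone coupling gives

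$$
w/2\le\chi_i(\tau')-\chi_i(\tau)\le2w .
$$

In particular, $0\le-\chi_i'\le2$. Applying this bound to the convex function $-\log F_i$ gives

$$
|\chi_i(\tau)-\chi_i(0)|^2\le4\{\log F_i(0)+\tau\chi_i(0)-\log F_i(\tau)\}.
$$

The braces sum to $\Psi_n(v)$, and $s_i\le2|\chi_i(\tau)-\chi_i(0)|+O(n^{-2})$. This proves part 3. ∎

The three regimes enter through the next lemma.

**Lemma 7.7.** *In the Gaussian regime, $\Psi_n(v)\to\gamma v^2/2$ locally uniformly in probability. Also, with probability tending to one, $\Psi_n(v)\gtrsim\kappa\min(\tau^2,|\tau|)$ for all $v$.*

*In the other regimes, $S_n'$ is tight. The process $e^{K_n}$ converges to $e^K$ in finite-dimensional distributions, including along arguments $v_n\to v$, and in law in $L^1$ of each bounded interval.*

*Proof.* The $z_i^*$ are i.i.d. Their total intensity is $(1+o(1))\kappa$ on $[-3\sqrt\Delta n^{-\delta},0]$, an interval that contains the values of all top nodes with probability tending to one.

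Condition on weights satisfying (a). For nodes in this interval, each $D_i$ is a sum of independent Bernoulli variables with total variance $(1+o(1))\Delta$, and two such sums share one term. Any fixed number of the $Z_i$ therefore converge, uniformly, to independent standard normals. Moreover, $\mathbb E[e^{2|Z_i|}\mid Y]\lesssim1$.

Put $\rho=-(\log\Phi)''>0$, and note that $-\chi_i'=\chi_i(\chi_i+V_i')$. For bounded $\tau-\zeta_i$, we have

$$
F_i(\tau)=\Phi(\tau-\zeta_i)+o(1),\qquad-\chi_i'(\tau)=\rho(\tau-\zeta_i)+o(1).
$$

For $\tau\ge\zeta_i$, Gaussian tail bounds and Lemma 7.6 give

$$
|\log F_i(\tau)|+\chi_i(\tau)+|\chi_i'(\tau)|\lesssim e^{\zeta_i-\tau}\lesssim e^{z_i^*+2|Z_i|-\tau}. \tag{16}
$$

The bound on $|\chi_i'|$ holds for every $\tau$, since $|\chi_i'|\le2$. For bounded $\tau$, the right side of (16), summed over nodes in the interval with $z_i^*<-t$, has mean $O(\kappa e^{-t})$ on the event (a). We may thus restrict to $z_i^*\in[-t,0]$ and then let $t\to\infty$.

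**Gaussian regime.** Pairwise asymptotic independence and Chebyshev's inequality give

$$
-\frac1\kappa\sum_{\rm top}\chi_i'(\tau)\to\int_{-\infty}^0\mathbb E\rho(\tau-z-Z)\,dz=\int\rho(\tau-\zeta)\Phi(-\zeta)\,d\zeta
$$

in probability. This is uniform for $|\tau|\le1$ because $\rho$ is bounded and uniformly continuous. The limit is positive and continuous, and integration by parts shows that it equals $\gamma$ at zero. Since $\tau=v/\sqrt\kappa$, integrating twice gives both claims for $|\tau|\le1$. Convexity extends the lower bound to all $\tau$.

**Critical regime.** The points $z_i^*$ converge to a Poisson process of rate $\kappa_*$ on $(-\infty,0]$, and the $Z_i$ converge to independent normal marks. The displaced points have intensity $\kappa_*\Phi(-\zeta)$. Together with (16), this gives finite-dimensional convergence of $K_n$ to $K$. Concavity gives locally uniform convergence in law and tightness of $S_n'$.

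**Exponential regime.** The variable $T_n=N(c_0-\max_iY_i)$ converges to a standard exponential, and $\max_iz_i^*=-T_n/\kappa$. Conditioning on this maximum gives

$$
\sum_{\rm top}e^{z_i^*+2|Z_i|}=O_P(e^{-T_n/\kappa}).
$$

Here $\tau=v/\kappa$. For each $t>0$, (16) shows that $\sum\log F_i(\tau)\to0$ uniformly over $v\ge-T_n+t$. For $v\le-T_n-t$, the term of the largest weight tends to $-\infty$, and the other terms are nonpositive. Finally, (16) gives $S_n'=\kappa^{-1}\sum\chi_i(0)-N'/N\to-1$. The bound $K_n(v)\le S_n'v$ then gives local $L^1$ convergence. ∎

### 7.6. The main theorems

*Proof of Theorem 3.1, for both $\mathcal L$ and $\underline{\mathcal L}$.*

**The expansion.** Differentiate $G_\eta(c)=1-\int_c^\infty g_\eta$. On $U$, all second derivatives of $n\log G_\eta(c)$ are $\lessapprox N$ in absolute value, and the second derivative in $c$ is $O(N)$. As $N/n$ is polynomially small, its Taylor remainder is $o(|u|^2)+O(N(c-c_0)^2)$.

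When $r=N$, the last term is $o(|v|)$. In the Gaussian regime,

$$
N(c-c_0)^2=\kappa\tau^2/\sqrt\Delta=\kappa|\tau||c-c_0|,
$$

which is $o_P(1)\Psi_n(v)$ by Lemma 7.7. Put $S_n=n^{-1/2}\nabla_\eta A(\xi_0)$. Lemmas 7.4–7.6 now give, uniformly on $U$,

$$
\log\frac{\mathcal L^B(\xi)}{\mathcal L^B(\xi_0)}=u^\top S_n-\tfrac12u^\top\mathcal Iu+K_n(v)+o_P(1)\{1+|u|^2+|v|+\Psi_n(v)\}. \tag{17}
$$

The same expansion holds for $\underline{\mathcal L}^B$, because $\Gamma$ cancels.

**Removing the box.** By (6), $\mathcal L^B(\xi_0)/\mathcal L(\xi_0)\to1$ in probability. Lemma 7.4 then gives

$$
\log\mathcal L(\xi_0)-\log\underline{\mathcal L}^B(\xi_0)=\Gamma+o_P(1),\qquad\Gamma\lessapprox1. \tag{18}
$$

The parameter set has polynomial volume in $(u,v)$. By (5), (6), (18) and Markov's inequality, dropping the superscript $B$ changes either likelihood ratio by $o_P(1)$. This holds at any deterministic sequence of points and in $L^1$.

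**Tightness.** Each ratio $\mathcal L(\xi)/\mathcal L(\xi_0)$ has mean one, so its logarithm is bounded above in probability. Apply (17) with $v=0$ and $u$ equal to plus or minus a coordinate vector. This shows that $S_n$ is tight. In the Gaussian regime, the points $(u,v)=(0,\pm1)$ show that $S_n'$ is tight as well.

**Part 1.** Since $K_n(v)=S_n'v-\Psi_n(v)$ with $\Psi_n\ge0$, the error in (17) changes the exponential by $o_P(1)$, uniformly on compact sets.

For the tails, Lemma 7.7 shows that for large $v_0$, we have $K_n(\pm v_0)\le-2$ with probability close to one. Concavity then gives $K_n(v)\le-2|v|/v_0$ for $|v|\ge v_0$. For $\epsilon_n=o_P(1)$, it follows on this range that

$$
K_n(v)+\epsilon_n\{|v|+\Psi_n(v)\}=(1-\epsilon_n)K_n(v)+\epsilon_n(|v|+S_n'v)\le-|v|/v_0 .
$$

Together with the Gaussian decay in $u$, this gives an integrable envelope and proves part 1.

**Part 2.** Fix $(u,v)$, with $v=0$ outside the Gaussian regime, and let $\xi_1=(\eta_0+u/\sqrt n,c_0+v/r)$. This is another admissible sequence of true parameters, and its values of $N$ and $\Delta$ differ by factors $1+o(1)$. Applying the preceding steps at $\xi_1$ shows that $\log(\mathcal L(\xi_0)/\mathcal L(\xi_1))$ is tight under $\xi_1$. Hence $\mathcal L(\xi_1)/\mathcal L(\xi_0)$ is uniformly integrable under $\xi_0$, and the laws of $X$ under $\xi_1$ are contiguous to those under $\xi_0$.

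In the Gaussian regime, every subsequential limit $(S,S')$ of $(S_n,S_n')$ therefore satisfies

$$
\mathbb Ee^{u^\top S+vS'}=e^{u^\top\mathcal Iu/2+\gamma v^2/2}\qquad\text{for all }(u,v).
$$

This identifies the limit as claimed.

In the other regimes, fix $v_1,\dots,v_k$ and put

$$
\Upsilon_n(\eta)=\big(\mathcal L(\eta,c_0+v_j/r)/\mathcal L(\eta,c_0)\big)_{j\le k}.
$$

Under $\xi_0$, part 1 shows that both $\Upsilon_n(\eta_0)$ and $\Upsilon_n(\eta_0+u/\sqrt n)$ equal $(e^{K_n(v_j)})_j+o_P(1)$. By contiguity, their difference also vanishes under $\xi_1$. Part 1 and Lemma 7.7, applied at $\xi_1$, show that $\Upsilon_n(\eta_0)$ has the same limiting law under both parameters.

Every subsequential limit $(S,\Upsilon)$ thus satisfies

$$
\mathbb E\big[e^{u^\top S-u^\top\mathcal Iu/2}f(\Upsilon)\big]=\mathbb Ef(\Upsilon)
$$

for all $u$ and all bounded continuous $f$. Hence $S\sim\mathcal N(0,\mathcal I)$, independently of $\Upsilon$. ∎

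*Proof of Theorem 3.2.* In local coordinates, the prior density is bounded and tends to a positive constant, up to its normalization. The integral of the approximating likelihood is bounded away from zero in probability. The $L^1$ convergence in Theorem 3.1 therefore gives part 1. By Lemma 7.7 and the envelope above, the normalized density $e^{K_n}/\int e^{K_n}$ converges in law in $L^1$.

The statements about medians follow. Efficiency follows from local asymptotic normality and the Hájek–Le Cam bound (Le Cam and Yang, 2000). The likelihood ratio at $(u,v)=(0,1)$ has an almost surely positive limit. No test can therefore separate these two cutoffs with vanishing errors, which proves the lower bound in part 3.

For part 4, it suffices to show that the limiting posterior distribution function, evaluated at the truth, is uniform on $(0,1)$. This is immediate for the Gaussian coordinates. In the exponential regime, it equals $1-e^{-T}$.

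In the critical regime, $e^{K(v)}$ is the likelihood ratio for translating the Poisson process by $v/\kappa_*$. Given the spacings, whose law does not depend on $v$, the largest point is a single observation from a location family with likelihood proportional to $e^K$. Thus $\int_{-\infty}^0e^K/\int e^K$ is its conditional survival function evaluated at the observed value, and this is uniform (Pitman, 1939). ∎

*Proof of Theorem 5.1.* Theorem 3.1 was proved for $\underline{\mathcal L}$ with the same $S_n$ and $K_n$. The proof of Theorem 3.2 therefore applies to the variational posterior. The two posteriors are close in total variation to the same law, and hence to each other. The bound on the variational gap follows from (18) and $\underline{\mathcal L}^B\le\underline{\mathcal L}\le\mathcal L$. ∎
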